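# Waves, trapped rays and the cost of observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet wave equation with constant coefficients in strictly convex planar domains, observed for a fixed time on a disc that misses some periodic rays. For analytic boundaries the cost of observation is exponential in the frequency $\Lambda$. We prove that every regular weight between $\Lambda^3$ and $e^{\Lambda^\gamma}$, $\gamma<1$, is the cost for an explicit small perturbation of the unit disc observed on a large concentric disc, up to constants in front of and inside the weight. Every sufficiently large power of $\Lambda$ is also obtained with an arbitrarily small concentric disc. The time must be large enough, and the size of the perturbation is chosen after it. In the polynomial cases the boundary has finite smoothness, smooth data are exactly controllable, damped waves decay polynomially, and iterated time reversal converges at a polynomial rate.

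## 1. The wave equation and the cost of observation

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain, and let $u$ solve
$$\partial_t^2u-\Delta u=0\ \text{ in }\Omega\times\mathbb R,\qquad u=0\ \text{ on }\partial\Omega\times\mathbb R,\qquad (u,\partial_tu)(\cdot,0)=(u_0,u_1).\tag{1.1}$$
Following Phung [Ph2], we measure the frequency of $u$ by
$$\Lambda=\|(u_0,u_1)\|_{(H^2\cap H^1_0)\times H^1_0}\big/\|(u_0,u_1)\|_{H^1_0\times L^2}.$$
For an open set $\omega\subset\Omega$ and $T>0$, the *cost* $\mathcal C_T(\mu)$ is the best constant such that
$$\|(u_0,u_1)\|_{H_0^1\times L^2}\le \mathcal C_T(\mu)\,\|\partial_tu\|_{L^2(\omega\times(0,T))}\qquad\text{whenever }\Lambda\le\mu .\tag{1.2}$$

The cost is bounded under the geometric control condition [BLR]. For arbitrary $\omega$ and large $T$, Robbiano [Ro] obtained the bound $e^{C\mu^2}$ and Phung [Ph2] the bound $e^{C\mu^{1+\varepsilon}}$. Laurent and Léautaud [LL] reached $e^{C\mu}$, in optimal time, for smooth domains.

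Suppose now that a transversally reflected ray stays away from $\overline\omega$. If the boundary is analytic, the exponential bound is optimal (Lebeau [Le1]; see also [KRS]). If it is $C^\infty$, Gaussian beams exclude a polynomial cost [Ra].

Phung asked in [Ph2] whether a geometry with trapped rays can have a weight other than the exponential one, in particular a polynomial weight. His answer, from [Ph1], lets the observation time grow like a power of $\Lambda$. We answer the question in fixed time. We know of no earlier example for (1.1) with a subexponential cost and a ray at positive distance from $\omega$. The finite losses of derivatives in [FZ] come from non-Lipschitz coefficients in one dimension.

Our domains are
$$\Omega_h=\{re^{i\theta}:\ r<e^{h(\theta)}\},\qquad \omega=D_\varrho=\{|x|<\varrho\},\quad \varrho<1,$$
with $h$ small in $C^3(\mathbb T)$, $\mathbb T=\mathbb R/2\pi\mathbb Z$. They are strictly convex and always have trapped rays. Indeed, an inscribed $n$-gon of maximal perimeter is a periodic ray, and it misses $\overline\omega$ when $n$ is large.

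A nondecreasing function $\Theta:(0,\infty)\to[1,\infty)$ is a *regular weight* if, for some $\gamma\in(0,1)$ and all large $\lambda$,
$$\lambda^{-3}\Theta(\lambda)\ \text{ is nondecreasing},\qquad \lambda^{-\gamma}\log\Theta(\lambda)\ \text{ is nonincreasing}.\tag{1.3}$$
Examples are $\lambda^\sigma$ with $\sigma\ge3$, $\lambda^{\log\lambda}$ and $e^{\lambda^\gamma}$, for large $\lambda$.

**Theorem 1.1.-** *Let $\Theta$ be a regular weight. There are integers $R,j_0$, a radius $\varrho\in(0,1)$ and a time $T_0$ with the following property. Let $T\ge T_0$, let $\kappa>0$ be small enough in terms of $\Theta$ and $T$, and put*
$$h(\theta)=\kappa\sum_{j\ge j_0}\frac{\cos(R^j\theta)}{R^j\,\Theta(R^j)} .$$
*Then for $(\Omega_h,D_\varrho)$ there is $C$ such that, for all large $\mu$,*
$$C^{-1}\Theta(\mu/C)\le\mathcal C_T(\mu)\le C\,\Theta(C\mu).$$

If $\Theta$ grows faster than every power, this boundary is $C^\infty$. The radius $\varrho$ in Theorem 1.1 is close to $1$. A polynomial cost can also be reached from a very small set.

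**Theorem 1.2.-** *For every $\varrho\in(0,1)$ there is $\sigma_0$ such that the following holds for each $\sigma\ge\sigma_0$. There are a time $T_0$ and a function $h_*$, of class $C^k$ for all integers $k<\sigma+1$, such that for $T\ge T_0$ and $\kappa>0$ small enough in terms of $\varrho,\sigma,T$, the geometry $(\Omega_{\kappa h_*},D_\varrho)$ satisfies*
$$C^{-1}\mu^\sigma\le\mathcal C_T(\mu)\le C\mu^\sigma\qquad\text{for all large }\mu .$$

Let $(\phi_j)$ be a real orthonormal basis of Dirichlet eigenfunctions, with eigenvalues $\lambda_j^2$. For $u=\sum(c_j^+e^{i\lambda_jt}+c_j^-e^{-i\lambda_jt})\phi_j$, put
$$|u|_r^2=\sum\lambda_j^{2r}\big(|c_j^+|^2+|c_j^-|^2\big).$$
By the *polynomial cases* we mean Theorem 1.2, and Theorem 1.1 with $\Theta=\lambda^\sigma$. In these cases we also prove
$$|u|_{-\sigma}\le C\|u\|_{L^2(\omega\times(0,T))}.\tag{1.4}$$

The boundary acts as a diffraction grating at every scale. A term $\cos m\theta$ shifts the angular momentum of a small part of the wave by $\pm m$, and so sends it into $\omega$. Angular gratings are used in optics to extract whispering gallery modes in this way [Ca]. Our task is to show that no wave can cancel this signal, at any frequency. The proofs are in the Appendix.

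## 2. The damped wave equation and applications

Let $E(t)$ be the energy of the solution of
$$\partial_t^2w-\Delta w+1_\omega\partial_tw=0\ \text{ in }\Omega\times(0,\infty),\qquad w=0\ \text{ on }\partial\Omega\times(0,\infty).\tag{2.1}$$
If $u$ solves (1.1) with the same data, Duhamel's formula and the energy identity give
$$\|\partial_tu\|^2_{L^2(\omega\times(0,T))}\le C\|\partial_tw\|^2_{L^2(\omega\times(0,T))}=C\big(E(0)-E(T)\big).\tag{2.2}$$

### 2.1. Decay rates

In the unit disc, with damping away from the boundary, the logarithmic rate of [Le2] cannot be improved. Our perturbations improve it.

**Theorem 2.1.-** *Let $E_*$ be the squared norm of the data in $(H^2\cap H_0^1)\times H^1_0$. For $t\ge2$, we have $E(t)\le CE_*t^{-1/\sigma}$ in the polynomial cases. In Theorem 1.1 with $\Theta=e^{\lambda^\gamma}$, we have $E(t)\le CE_*(\log t)^{-2/\gamma}$.*

Proof.- The argument is classical (see [AT]). The squared $H^2\times H^1$ norm of $(w,\partial_tw)$ stays below $CE_*$. With $e_n=E(nT)/E_*$, (1.2) and (2.2) give
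$$e_n-e_{n+1}\ge c\,e_n\,\Theta(Ce_n^{-1/2})^{-2}.$$
If $\Theta=\lambda^\sigma$, this yields $e_{n+1}^{-\sigma}-e_n^{-\sigma}\ge c$. In general, summation and monotonicity give $n\le Ce_n^{-1}\Theta(Ce_n^{-1/2})^2$, which proves the second bound. ∎

### 2.2. Exact control and time reversal

We recall the construction of [Ph2], which steers $(v_0,v_1)$ towards $(v_{0d},v_{1d})$. Let $u$ be the free wave with data $(v_0,v_1)$. Let $w^{(j)}$ solve (2.1) with data
$$W_0=(v_{0d},-v_{1d})-(u,-\partial_tu)(T),\qquad W_{j+1}=(-w^{(j)},\partial_tw^{(j)})(T).$$
The control is
$$f_n(t)=-1_\omega\sum_{\ell=0}^n\big[(\partial_tw^{(2\ell+1)})(t)+(\partial_tw^{(2\ell)})(T-t)\big].$$
By telescoping, it misses the target at time $T$ by $\|W_{2n+2}\|_{H_0^1\times L^2}$. Phung proves a logarithmic rate, assuming that the $W_j$ are bounded in $H^2\times H^1$. We do not need that assumption.

**Theorem 2.2.-** *In the polynomial cases:*

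*(i) every state in $D((-\Delta)^{(\sigma+1)/2})\times D((-\Delta)^{\sigma/2})$, in particular every state in $C_c^\infty(\Omega)^2$, can be driven to rest by a control in $L^2(\omega\times(0,T))$;*

*(ii) $\|W_{2n+2}\|^2_{H_0^1\times L^2}\le C(n+1)^{-1/\sigma}\|W_0\|^2_{(H^2\cap H^1_0)\times H_0^1}$.*

Proof.- Assertion (i) is the dual form of (1.4); see [Li].

For (ii), we work in the energy space. Let $S$ be the evolution of (2.1) over time $T$, let $\mathcal J(a,b)=(-a,b)$, and let $P=\mathrm{diag}(-\Delta,-\Delta)$. Conjugation by $\mathcal J$ turns the generator into its adjoint. Hence $K=\mathcal JS$ is a self-adjoint contraction, and $W_j=K^jW_0$.

By (2.2), and (1.4) applied to $\partial_tu$, we have $1-K^2\ge cP^{-\sigma}$. As in regularization theory [Na], the Löwner–Heinz inequality gives $P^{-1}\le C(1-K^2)^{1/\sigma}$. Therefore
$$\|K^jP^{-1/2}\|^2=\|P^{-1/2}K^j\|^2\le C\sup_{0\le x\le1}x^{1/\sigma}(1-x)^j\le Cj^{-1/\sigma}.\qquad∎$$

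## 3. Conclusion

Trapped rays do not determine the cost of observation. Among strictly convex domains close to the disc, the fine structure of the boundary can produce any regular weight.

The results have some limits. They concern planar domains close to a disc, with a concentric observation set. The upper bounds persist when $T$ or $\omega$ is enlarged, but the lower bounds are proved only up to the time for which $\kappa$ was chosen. Weights such as $e^{\Lambda/\log\Lambda}$ are not covered. We do not claim that the rates of Section 2 are optimal.

## 4. Appendix: proofs of Theorems 1.1 and 1.2

For Theorem 1.2 we put $\Theta=\lambda^\sigma$ and $\gamma=1/2$. Fix $\beta\in(\gamma,1)$. A *wave of frequency $\lambda$* is a solution
$$u=\sum_{|\lambda_j-\lambda|\le\lambda^\beta}c_je^{i\lambda_jt}\phi_j,\qquad\sum|c_j|^2=1,$$
where $\lambda$ is always large. Its normalized flux is
$$N(\theta,t)=\lambda^{-1}\partial_\nu u\,\frac{d\ell}{d\theta},$$
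with $d\ell$ the arc length on $\partial\Omega_h$.

We write $D=-i\partial_\theta$, and $\Pi_p$ for the projection on the modes $e^{im\theta}$ with $|m|\le p\lambda$. The norm of $L^2(\mathbb T\times I)$ is $\|\cdot\|_I$.

Let $r_1=(1+\varrho)/2$, and let $\chi_0(r)$ be smooth, zero for $r\le r_1$ and equal to $1$ near $r=1$. The map $re^{i\theta}\mapsto re^{\chi_0(r)h(\theta)}e^{i\theta}$ sends the unit disc onto $\Omega_h$. We call $(r,\theta)$ the *flattened coordinates*.

### 4.1. Localization in time

For $W\ge4$ and $n=\lfloor W\rfloor$, we use the Ehrenpreis cutoff
$$\psi_{\lambda,W}=1_{[\lambda-3W/2,\,\lambda+3W/2]}*\big(1_{[-1/2,1/2]}\big)^{*n}.$$
It equals $1$ for $|\tau-\lambda|\le W$ and vanishes for $|\tau-\lambda|\ge2W$. Its derivative of order $i\le n$ is bounded by $2^i$.

**Lemma A.-** *Let $K(\tau)$, $|\tau-\lambda|\le3W$, be a holomorphic family of operators between Hilbert spaces, with $\|K(\tau)\|\le e^{C_1|\mathrm{Im}\,\tau|}$. Put $T_1=e(2+e^{C_1})$. The convolution kernel $k$ of $(\psi_{\lambda,W}K)(D_t)$ satisfies $\|k(t)\|\le We^{-n}(T_1/|t|)^n$. For every bounded interval $I$,*
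$$\|(\psi_{\lambda,W}K)(D_t)f\|_{L^2(I)}\le\|f\|_{L^2(I+[-T_1,T_1])}+C_Ie^{-W/2}\sup_{|I'|=1}\|f\|_{L^2(I')}.$$

Proof.- Cauchy's inequality on a circle of radius $i\le n$ gives $\|K^{(i)}\|\le e^{C_1i}$ on the support of $\psi_{\lambda,W}$. Thus $\|(\psi_{\lambda,W}K)^{(n)}\|\le(2+e^{C_1})^n$, and $n$ integrations by parts give the bound on $k$. Now split $f$ into its parts inside and outside $I+[-T_1,T_1]$. Use Plancherel's theorem for the first part and the kernel bound for the second. ∎

### 4.2. The normal derivative

Let $U_{l-1}(\cos\varphi)=\sin l\varphi/\sin\varphi$ be the Chebyshev polynomials of the second kind.

**Lemma B.-** *Let $\|h\|_{C^3}\le\kappa_1$, with $\kappa_1$ small. There is an absolute constant $T_2\ge1$ such that the following holds for waves of frequency $\lambda$ and intervals with $|I|\ge T_2$.*

*(i) $c|I|\le\|N\|_I^2\le C|I|$.*

*(ii) For $d>0$, $\ \|(1-\Pi_{1+d})N\|_I\le C_d(\kappa_1+\lambda^{\beta-1})|I|^{1/2}$.*

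*(iii) Fix $l\ge1$ and a real $b\in C_c^\infty(\mathbb R)$. If $\|h\|_{C^{l+3}}\to0$, $\lambda\to\infty$ and $|I|\to\infty$, then*
$$\frac1{|I|}\int_I\int_{\mathbb T}e^{il\theta}\,(U_{l-1}b)(D/\lambda)N\ \overline{b(D/\lambda)N}\,d\theta\,dt\to0 .$$

Proof.- Suppose that $\partial_t^2v-\Delta v=f$ and $v=0$ on the boundary. Put $Mv=x\cdot\nabla v+v/2$. The classical multiplier identity [Li] reads
$$\frac12\int_I\int_{\partial\Omega}x\cdot\nu\,|\partial_\nu v|^2=\frac12\int_I\int_\Omega|\nabla_{x,t}v|^2+\Big[\mathrm{Re}\int_\Omega\partial_tv\,\overline{Mv}\Big]_{\partial I}-\mathrm{Re}\int_I\int_\Omega f\,\overline{Mv}.\tag{B.1}$$
With $v=u$ it gives (i).

For (ii) and (iii), put $v=b(D/\lambda)u$ in flattened coordinates, where $b$ is smooth and equal to one constant outside a compact set. In these coordinates the Laplacian is
$$\Delta_0+\sum_{1\le|a|\le2}c_a\partial^a_{r,\theta},$$
where $\Delta_0$ is the Laplacian of the disc. The $c_a$ vanish for $r\le r_1$ and satisfy $\|c_a\|_{C^{k+1}}\le C\|h\|_{C^{k+3}}$.

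The operator $b(D/\lambda)$ is a superposition of rotations through angles of order $1/\lambda$. So it commutes with $\Delta_0$, and its commutator with $c_a$ has norm at most $C\lambda^{-1}\|c_a\|_{C^{k+1}}$ on $H^k$. By elliptic regularity,
$$\|v\|_{H^{k+2}}\le C\lambda^{k+2},\qquad\|f\|_{H^k}\le C\|h\|_{C^{k+3}}\lambda^{k+1}.\tag{B.2}$$
On the boundary, $v=0$ and $\partial_\nu v\,d\ell/d\theta=(1+h'^2)\partial_rv$. Both this flux and $\partial_rv$ equal $\lambda b(D/\lambda)N$, up to an error $O(\kappa_1\lambda|I|^{1/2})$ in the norm $\|\cdot\|_I$.

For (ii), take $b=0$ on $|p|\le1+d/2$ and $b=1$ on $|p|\ge1+d$. We have
$$\|(\Delta_0+\lambda^2)v\|_{L^2}\le C(\kappa_1+\lambda^{\beta-1})\lambda^2,$$
while $-\Delta_0\ge(1+d/2)^2\lambda^2$ on the modes present in $v$. The same applies to $\lambda^{-1}\partial_tv$. Hence $\|\nabla_{x,t}v\|_{L^2}\le C_d(\kappa_1+\lambda^{\beta-1})\lambda$. Now (B.1) and (B.2) give (ii).

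For (iii), let $A=(\partial_{x_1}+i\partial_{x_2})^l$, which commutes with $\Delta$. Green's formula and (B.2) give
$$\frac d{dt}\int_\Omega\big(\partial_tAv\ \bar v-Av\ \partial_t\bar v\big)=-\int_{\partial\Omega}Av\ \partial_\nu\bar v+o(\lambda^{l+1}).$$
The integral on the left is $O(\lambda^{l+1})$. So the mean over $I$ of $\int_{\partial\Omega}Av\,\partial_\nu\bar v$ is $o(\lambda^{l+1})$.

It remains to compute the trace of $Av$, in the norm $|I|^{-1/2}\|\cdot\|_I$. At $r=1$ we have $A=e^{il\theta}(\partial_r-D)^l$, up to terms of lower order and terms with coefficients $o(1)$.

We eliminate $\partial_r^2$ repeatedly by means of the equation. A derivative in $\theta$ or $t$ of $\partial_rv|_{r=1}$ costs $O(\lambda)$, and $\partial_t^2+\lambda^2$ costs $O(\lambda^{1+\beta})$. The trace of $\partial^af$ is $O(\lambda^{|a|+3/2})$ for $|a|\le l-2$. By induction on the number of normal derivatives, the trace of $\partial^av$ is $O(\lambda^{|a|})$ for $|a|\le l$. Moreover, up to $o(\lambda^l)$, we may replace $\partial_r^2$ by $D^2-\lambda^2$ in $Av$.

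Since $v=0$ at $r=1$, only the part of $(\partial_r-D)^l$ that is odd in $\partial_r$ remains. Substituting $D=\lambda\cos\varphi$ and $\partial_r=\pm i\lambda\sin\varphi$ identifies it:
$$Av=(-\lambda)^{l-1}e^{il\theta}U_{l-1}(D/\lambda)\partial_rv+o(\lambda^l).$$
This proves (iii). ∎

### 4.3. The grating inequality

Let $0<\alpha\le1$ and $\epsilon\le\lambda^{-2}$. An *$(\alpha,\epsilon)$-splitting of size $\kappa_1$* is a decomposition $h=h_0+h_1$ into real functions such that:

- $\|h\|_{C^3}\le\kappa_1$ and $|h_1|\le\epsilon$;
- $h_0$ is holomorphic in $|\mathrm{Im}\,\theta|\le\alpha$, with $|h_0|+|h_0'|+|h_0''|\le\kappa_1$ there.

The next result says that the observation controls the low modes of $N$, and also those of $h_1N$. Its proof combines Hadamard's boundary variation with exponential weights of Combes–Thomas type [CT].

**Theorem C.-** *Let $0<p<\varrho$ and $d=(\varrho-p)/4$. There are $\kappa_1,T_1,C>0$, locally uniform in $p$, with the following property. For every $(\alpha,\epsilon)$-splitting of size $\kappa_1$, every wave of frequency $\lambda$ and every bounded interval $I$,*
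$$\|\Pi_pN\|_I+\lambda\|\Pi_p(h_1N)\|_I\le C\|u\|_{L^2(\omega\times(I+[-T_1,T_1]))}+C_I\big(\lambda^{5/2}\epsilon^2+\lambda e^{-\alpha d\lambda}+e^{-\lambda^\beta/2}\big).$$

Proof.- Put $y=\log|x|-h_0(\theta)$. Then $\partial\Omega_h=\{y=h_1(\theta)\}$, $dx=|x|^2dy\,d\theta$, and
$$|x|^2(\Delta+\tau^2)=L_\tau:=a\,\partial_y^2-\mathsf b\,\partial_y+\mathsf c_\tau,$$
where
$$a=1+h_0'^2,\qquad\mathsf b=h_0'\partial_\theta+\partial_\theta h_0',\qquad\mathsf c_\tau=\partial_\theta^2+\tau^2e^{2y+2h_0}.$$

*Step 1: test functions.* Let $\Pi=\Pi_{p+2d}$, $y_0=\log(p+3d)$ and $|\tau-\lambda|\le3\lambda^\beta$. Take $g_0,g_1$ in the unit ball of $\Pi_pL^2(\mathbb T)$. Let $Z(y)\in\Pi L^2(\mathbb T)$, $y_0\le y\le1$, solve the system of ordinary differential equations
$$\Pi L_\tau Z=0,\qquad Z(0)=g_0,\qquad Z'(0)=\lambda g_1 .$$
It is holomorphic in $\tau$. We claim that for real $\xi$ with $|\xi|\le\alpha$, the function $Z_\xi=e^{\xi D}Z$ satisfies
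$$\|Z_\xi\|+\lambda^{-1}\|Z_\xi'\|+\lambda^{-2}\|Z_\xi''\|\le C\exp\big((p+C\kappa_1)|\xi|\lambda+C|\mathrm{Im}\,\tau|\big).\tag{C.1}$$

Indeed, $Z_\xi$ solves the same system with $h_0(\theta-i\xi)$ in place of $h_0$. This changes $a$, $h_0'$ and $e^{2h_0}$ by $O(\kappa_1|\xi|)$. Put $n(y)=\|Z_\xi'\|+\lambda\|Z_\xi\|$. The system gives first $\|Z_\xi''\|\le C\lambda n$, and then
$$\|\Pi L_{\mathrm{Re}\,\tau}Z_\xi\|\le C(\kappa_1|\xi|\lambda+|\mathrm{Im}\,\tau|)\,n .$$

For $y\ge y_0$ and small $\kappa_1$, we have $\mathsf c_{\mathrm{Re}\,\tau}\ge c\lambda^2$ on the range of $\Pi$. So
$$\mathcal E=\langle aZ_\xi',Z_\xi'\rangle+\langle\mathsf c_{\mathrm{Re}\,\tau}Z_\xi,Z_\xi\rangle$$
is comparable to $n^2$. Since $\mathsf b$ is skew-adjoint,
$$|\mathcal E'|\le C(1+\kappa_1|\xi|\lambda+|\mathrm{Im}\,\tau|)\,\mathcal E.$$
Gronwall's lemma gives (C.1).

The residual $L_\tau Z$ contains only modes with $|m|>(p+2d)\lambda$. Take $\xi=\pm\alpha$ in (C.1), and $C\kappa_1\le d$. We obtain
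$$\|L_\tau Z\|\le e^{-\alpha(p+2d)\lambda}\sum_\pm\|e^{\pm\alpha D}L_\tau Z\|\le C\lambda^2e^{-\alpha d\lambda+C|\mathrm{Im}\,\tau|}.\tag{C.2}$$
Next take $\xi=0$. Taylor's formula and the bound $\|\Pi\|_{L^2\to L^\infty}\le C\lambda^{1/2}$ give
$$|Z(h_1(\theta),\theta)-g_0-\lambda h_1g_1|\le C\lambda^{5/2}\epsilon^2e^{C|\mathrm{Im}\,\tau|}.\tag{C.3}$$

*Step 2: Green's formula.* Let $\chi(y)$ be smooth, zero up to a point slightly above $y_0$, and equal to $1$ for $e^y\ge p+7d/2$. For small $\kappa_1$, the support of $\chi'$ lies in $\omega$. Let $N_j$ be the normalized flux of $\phi_j$. For $\tau=\lambda_j$,
$$\lambda\int_{\mathbb T}Z(h_1(\theta),\theta)N_j\,d\theta=-\iint\phi_j\,[L_\tau,\chi]Z\,dy\,d\theta-\iint\phi_j\,\chi L_\tau Z\,dy\,d\theta .$$
Each term is linear in $(g_0,g_1)$. By duality,
$$\big(\Pi_pN_j,\ \lambda\Pi_p(h_1N_j)\big)=K_0(\lambda_j)(\phi_j|_\omega)+K_1(\lambda_j)\phi_j+K_2(\lambda_j)N_j ,$$
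where the $K_i(\tau)$ are holomorphic operators between $L^2$ spaces, independent of $j$. By (C.1), (C.2) and (C.3), their norms are at most $Ce^{C|\mathrm{Im}\,\tau|}$ times $1$, $\lambda e^{-\alpha d\lambda}$ and $\lambda^{5/2}\epsilon^2$, respectively.

Multiply by $c_je^{i\lambda_jt}$ and sum over $j$. Lemma A with $W=\lambda^\beta$, together with Lemma B(i), completes the proof. ∎

### 4.4. Observation of a wave of given frequency

For both families of domains we now prove the following statement.

$(\ast)$ *There is a bounded interval $I_0$ such that, for each small $\kappa>0$, all waves of sufficiently large frequency $\lambda$ satisfy $\|u\|_{L^2(\omega\times I_0)}\ge c_\kappa/\Theta(\lambda)$.*

#### 4.4.1. The domains of Theorem 1.1

Choose an integer $R$ with $R^{1-\gamma}\ge100$, and put $\varrho=1-1/(8R)$. Choose $j_0$ so that (1.3) holds on $[R^{j_0},\infty)$. Write
$$m_j=R^j,\qquad \epsilon_j=\frac{\kappa}{m_j\Theta(m_j)}.$$
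Then $\|h\|_{C^3}\le C\kappa$ and $\sum_{i>j}\epsilon_i\le2R^{-4}\epsilon_j$.

For large $j$, let $h_0$ be the sum of the terms with $i<j$, and put $\alpha=\log\Theta(m_{j-1})/(2m_{j-1})$. By (1.3), $e^{\alpha m_i}\le\Theta(m_i)^{1/2}$ for $i<j$, and $\sum m_i\Theta(m_i)^{-1/2}<\infty$. We therefore have a splitting of size $C\kappa$, with
$$\alpha\ge50\,m_j^{-1}\log\Theta(m_j),\qquad\epsilon=2\epsilon_j.\tag{D.1}$$

Given $\lambda$, choose $j$ with $q=m_j/\lambda\in(\frac1{2R},\frac12]$. Apply Theorem C with $p=1-q/2$ and $|I|=T_2$. Here $d\ge q/16$, so $\alpha d\lambda\ge3\log\Theta(m_j)$. With $I_0=I+[-T_1,T_1]$, the right side of the inequality is
$$Y=C\|u\|_{L^2(\omega\times I_0)}+o\big(1/\Theta(m_j)\big).$$

Let $N_\pm$ be the part of $N$ with $\pm m/\lambda\in(1-q/2,\,1+q/2]$. Project $h_1N$ on the modes with $m/\lambda\in(1-3q/2,\,1-q/2]$, which lie in the range of $\Pi_p$. There are three contributions:

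- The term $\frac12\epsilon_je^{-im_j\theta}$ of $h_1$ gives $\frac12\epsilon_je^{-im_j\theta}N_+$.
- The term $\frac12\epsilon_je^{im_j\theta}$ involves only modes of $\Pi_pN$.
- The remaining terms give at most $2R^{-4}\epsilon_j\|N\|_I$.

The same holds for $N_-$. Hence
$$\|N_\pm\|_I\le\frac{2Y}{\lambda\eps_j}+Y+4R^{-4}\|N\|_I .$$
Add the bounds for $\Pi_pN$, for $N_\pm$, and for the remaining modes, which are covered by Lemma B(ii). After absorbing the terms in $\|N\|_I$, Lemma B(i) gives
$$c\le C\kappa^{-1}\Theta(m_j)\,Y+C(\kappa+\lambda^{\beta-1}).$$
For small $\kappa$ and large $\lambda$, this proves $(\ast)$, since $\Theta(m_j)\le\Theta(\lambda)$. ∎

#### 4.4.2. The domains of Theorem 1.2

When $\varrho$ is small, many trapped directions are diffracted into the same observed direction. We separate them by making each term of $h$ dominant on its own arc. Rays of low period may miss these arcs, and we handle them by an arithmetic choice of the frequencies.

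*Construction.* Put $\delta=\varrho/4$, and choose successively:

- a transcendental number $R\in(1,1+\delta/20)$, and an integer $J$ with $R^J>4/\delta$;
- disjoint closed arcs $A_1,\dots,A_J$ of positive length;
- smooth functions $0\le\chi_i\le1$, $1\le i\le J$, equal to $1$ on $A_i$ and to $0$ on the other arcs;
- real trigonometric polynomials $P_i\le1_{A_i}$, of mean at least $c_0>0$ and degree at most $l_0$.

Indices of the arcs and of the $\chi_i$ are read modulo $J$. Let $\sigma\ge\sigma_0:=l_0+3$ and $s=\sigma+1$. Define
$$h_*=\sum_{j\ge1}m_j^{-s}a_j(\theta)\cos m_j\theta,\qquad m_j=\lfloor R^j\rfloor,\qquad a_j=\chi_j+\eta .$$
The number $\eta=\eta(\varrho,\sigma)\in(0,1)$ is fixed in Step 4.

For $h=\kappa h_*$, truncation of the Fourier series at a large level $\mu$ gives a splitting of size $C\kappa$, with
$$\alpha=\mu^{-1}\log\mu,\qquad\epsilon=C\kappa\mu^{-s}.\tag{E.1}$$
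Here we used $e^{\alpha|m|}\le C(1+|m|)$ for $|m|\le\mu$, and $s>3$.

Finally, let $\mathcal R$ be the set of zeros of the polynomials $U_{l-1}$, $l\le l_0$. It is a finite symmetric set of algebraic numbers.

*Step 1: a limit measure.* Suppose that $(\ast)$ fails. Then there are $\kappa_n\to0$ and waves $u_n$ in $\Omega_{\kappa_nh_*}$ such that
$$\|u_n\|_{L^2(\omega\times(-2n,2n))}\le n^{-1}\kappa_n\lambda^{1-s}.$$
Their frequencies $\lambda=\lambda^{(n)}$ can be taken as large as we wish in terms of $n$ and $\kappa_n$.

We measure the fluxes $N_n$ in the norm of $L^2(\mathbb T\times(0,n),\,d\theta\,dt/n)$. As in [GL] and [ALM], we pass to a semiclassical measure on the boundary. Along a subsequence there is a positive measure $\mathfrak m$ on $\mathbb T\times\mathbb R$ such that
$$\langle a(\theta)b(D/\lambda)N_n,N_n\rangle\to\int a(\theta)b(p)\,d\mathfrak m\qquad(a\in C^\infty,\ b\in C_c^\infty).$$
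Write $\overline{\mathfrak m}$ for its marginal in $p$.

By Lemma B(i) and (ii), $\mathfrak m$ is finite, nonzero and supported in $|p|\le1$. By Theorem C with $p=2\delta$, and $\mu=\lambda^{3/4}$ in (E.1),
$$\|\Pi_{2\delta}N_n\|+\lambda\|\Pi_{2\delta}(h_1N_n)\|=o(\kappa_n\lambda^{1-s}).\tag{E.2}$$
In particular $\mathfrak m$ vanishes on $|p|<2\delta$.

Let $G$ be a Borel set disjoint from $\mathcal R$. Lemma B(iii) shows that $\int_{\mathbb T\times G}e^{il\theta}d\mathfrak m=0$ for $1\le|l|\le l_0$. Integrating $P_i$, we get
$$\mathfrak m(A_i\times G)\ge c_0\,\overline{\mathfrak m}(G).\tag{E.3}$$

*Step 2: the diffraction relation.* We divide the terms of $h$ into three groups, and examine their contributions to $\Pi_\delta(h_1N_n)$.

First take the terms with $m_j\le\delta\lambda/2$. Up to $O(\kappa_n\lambda^{-\infty})$, their part in $h_1$ has spectrum in $|m|\le\delta\lambda$ and size $O(\lambda^{-3s/4})$. It therefore acts only on $\Pi_{2\delta}N_n$. By (E.2), it contributes $o(\kappa_n\lambda^{-s})$.

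Next take the terms with $m_j>2\lambda$. Up to $O(\kappa_n\lambda^{-\infty})$, they act only on $(1-\Pi_{3/2})N_n$. By Lemma B(ii), they also contribute $o(\kappa_n\lambda^{-s})$.

At most $J$ terms remain, and their indices are distinct modulo $J$. After extracting a subsequence and shifting the indices, we may assume that their profiles $a_j$ and arcs $A_j$ are fixed, and that
$$m_j/\lambda\to q_j=xR^j\in[\delta/2,2]$$
for some $x>0$. From now on, $j$ and $j'$ range over these terms. By (E.2),
$$\Pi_\delta\sum_{j,\pm}q_j^{-s}a_je^{\mp im_j\theta}N_n\to0 .$$

Multiplication by $e^{\mp im_j\theta}$ translates the measure by $\mp q_j$. Isolate one term and apply the Cauchy–Schwarz inequality. For Borel sets $A\subset\mathbb T$ and $F\subset(-\delta,\delta)$, we obtain
$$q_j^{-2s}\int_{A\times(F+q_j)}a_j^2\,d\mathfrak m\le2J\sum_{(j',\pm)\ne(j,+)}q_{j'}^{-2s}\int_{A\times(F\pm q_{j'})}a_{j'}^2\,d\mathfrak m.\tag{E.4}$$

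*Step 3: avoiding resonances.* Call $j$ *bad for $p$* if $p-q_j\pm q_{j'}\in\mathcal R$ for some $(j',\pm)\ne(j,+)$. We claim that each $p$ has at most four bad indices.

For a bad $j$ we have
$$p-xQ_j(R)=z_j\in\mathcal R,\qquad Q_j(X)=X^j\mp X^{j'},$$
and $X^j$ has a nonzero coefficient in the Laurent polynomial $Q_j$. If all these $Q_j$ coincide, there are at most two bad indices. Otherwise choose $Q_i\ne Q_k$. As $R$ is transcendental, $z_i\neq z_k$. Eliminating $p$ and $x$, we find for every bad $j$
$$(z_i-z_k)(Q_j-Q_i)(R)=(z_i-z_j)(Q_k-Q_i)(R).$$
The coefficients are algebraic, so this is an identity between Laurent polynomials. Hence $X^j$ is one of the at most four monomials of $Q_i$ and $Q_k$. This proves the claim.

Consecutive $q_j$ below $1$ differ by less than $\delta/20$. So, for $p\in[2\delta,1]$, at least nine indices satisfy $p-q_j\in(\delta/2,\delta)$. Consequently the sets
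$$G_j=\{p\in[2\delta,1]:\ p-q_j\in(\delta/2,\delta),\ j\text{ is not bad for }p\}$$
cover $[2\delta,1]$. Note that $|p-2q_j|\le p-\delta$ for $p\in G_j$.

*Step 4: there is no mass outside $\mathcal R$.* Put $M(p)=\overline{\mathfrak m}([-p,p]\setminus\mathcal R)$. Apply (E.4) with
$$A=A_j,\qquad F+q_j=(G_j\cap[0,p])\setminus\mathcal R.$$
By the definition of $G_j$, all the sets on the right avoid $\mathcal R$. On $A_j$ we have $1\le a_j\le2$, and $a_{j'}=\eta$ for $j'\ne j$. Using (E.3) on the left, we get
$$c_0\,\overline{\mathfrak m}\big((G_j\cap[0,p])\setminus\mathcal R\big)\le8J\,M(p-\delta)+4J^2(4/\delta)^{2s}\eta^2M(1).$$
Sum over $j$, and treat negative momenta symmetrically. This gives
$$M(p)\le C_1M(p-\delta)+C_1\eta^2M(1)\qquad(2\delta\le p\le1),$$
where $C_1$ depends only on $\varrho$ and $\sigma$. Since $M(p)=0$ for $p<2\delta$, at most $1/\delta$ iterations give $M(1)\le C_2(\varrho,\sigma)\eta^2M(1)$. We fix $\eta$ with $C_2\eta^2<1$. Then $M(1)=0$.

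*Step 5: there is no mass on $\mathcal R$.* Let $p\in\mathcal R\cap[2\delta,1]$, and choose $j$ with $p\in G_j$. Apply (E.4) with $A=\mathbb T$ and $F=\{p-q_j\}$. The right side involves only points outside $\mathcal R$, so it is zero by Step 4. As $a_j\ge\eta>0$, we get $\overline{\mathfrak m}(\{p\})=0$. Negative $p$ are treated in the same way.

Thus $\mathfrak m=0$, which is a contradiction. This proves $(\ast)$. ∎

### 4.5. The upper bounds

The passage from $(\ast)$ to arbitrary solutions follows a standard scheme; see [BDL]. Choose large centres $\mu_i$, and put $W_i=\mu_i^\beta/2$. We arrange that the intervals $|\tau-\mu_i|\le W_i$ cover a half-line and that their doubles have bounded overlap. For a solution $u$, the function $u_i=\psi_{\mu_i,W_i}(D_t)u$ is a multiple of a wave of frequency $\mu_i$. Negative frequencies are treated by complex conjugation.

Take an interval $I$ of length $T_0\ge5$, and $\zeta\in C_c^\infty(I)$ equal to $1$ on $I_0+[-3e,3e]$. Write $\mathcal O=\|u\|_{L^2(\omega\times I)}$, and decompose $u=\zeta u+(1-\zeta)u$.

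For any integer $k\ge1$, we have $u=\partial_t^kU$ with $\|U(t)\|_{L^2}\le C|u|_{-k}$. Integrate by parts in the term containing $1-\zeta$, and apply the kernel bound of Lemma A to the symbols $(\tau/3\mu_i)^l$, $l\le k$. Then $(\ast)$ gives
$$|u_i|_0\le C\Theta(\mu_i)\big(b_i+\mu_i^ke^{-W_i/2}|u|_{-k}\big),\qquad\sum b_i^2\le C\mathcal O^2.\tag{4.1}$$
Here $b_i=\|\psi_{\mu_i,W_i}(D_t)(\zeta u)\|_{L^2(\omega\times\mathbb R)}$, and the last bound is Plancherel's theorem.

By Holmgren's theorem, a solution that vanishes on $\omega\times I$ is zero. Compactness then gives, for $r>-k$ and $\varepsilon>0$,
$$|u|_{-k}\le C_\varepsilon\mathcal O+\varepsilon|u|_r.\tag{4.2}$$

Since $\beta>\gamma$, the remainders in (4.1) are summable. The finitely many low frequencies are bounded by $|u|_{-k}$. Summing the squares over $\mu_i\le2\mu$, we obtain
$$|u|_0\le C\Theta(2\mu)\mathcal O+C|u|_{-1}+\mu^{-1}|u|_1 .$$
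Use (4.2) with $r=0$, and take $\mu=4|u|_1/|u|_0$. Applied to $\partial_tu$, the resulting inequality gives the upper bounds of both theorems.

In the polynomial cases, divide (4.1) by $\mu_i^\sigma$ and sum the squares over all $i$. For $k>\sigma$ this gives $|u|_{-\sigma}\le C\mathcal O+C|u|_{-k}$. Now (4.2) with $r=-\sigma$ proves (1.4). ∎

### 4.6. The lower bounds

**Theorem F.-** *Given $\varrho$ and $T\ge1$, there are $c=c(\varrho)\in(0,1)$ and $\kappa_1=\kappa_1(\varrho,T)>0$ with the following property. Let $\lambda$ be the first positive zero of the Bessel function $J_m$, with $m$ large. If $h$ has an $(\alpha,\epsilon)$-splitting of size $\kappa_1$, then (1.1) has a solution in $\Omega_h$ with time frequencies in $[\lambda/2,3\lambda/2]$ such that*
$$|u|_0=1,\qquad\|u\|_{L^2(\omega\times(0,T))}\le C\lambda\big(\epsilon+e^{-c\alpha\lambda}\big).$$

Proof.- We first construct a wave $u^0$ in the analytic domain $\Omega^0=\Omega_{h_0+\epsilon}\supset\Omega_h$, using its flattened coordinates. Choose $d\in(0,1/4)$ with $(1+d)r_1<1-d$.

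*Step 1: angular momentum moves slowly.* Let $B=(1-\lambda^{-2}\Delta)^{-1}$, with the Dirichlet condition in $\Omega^0$. It is defined by a coercive form whose coefficients are analytic functions of $(h_0,h_0')$. By the Lax–Milgram lemma, $B_\vartheta=e^{i\vartheta D}Be^{-i\vartheta D}$ extends holomorphically to $|\mathrm{Im}\,\vartheta|\le\alpha$, and
$$\|B_{i\alpha}-B\|\le C\kappa_1\alpha.$$
Similarly, $B$ differs by $O(\kappa_1)$ from the corresponding operator in the disc.

Let $f$ be the normalized function $J_m(\lambda r)e^{im\theta}$. Then $\|(B-\frac12)f\|\le C\kappa_1$. Since $B$ is self-adjoint on $L^2(\Omega^0)$, we have for real $\xi$
$$\|e^{-\alpha D}e^{i\xi B}f\|=e^{-\alpha m}\|e^{i\xi B_{i\alpha}}f\|\le Ce^{-\alpha m+C\kappa_1\alpha|\xi|}.\tag{F.1}$$

Let $\varphi(b)$ be a rescaling of $\psi_{0,\lambda}$ that equals $1$ on a fixed neighbourhood of $1/2$ and is supported where $\sqrt{1/b-1}\in[1-d,1+d]$. Put
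$$u^0(t)=\Psi_t(B)f,\qquad\Psi_t(b)=\varphi(b)\,e^{it\lambda\sqrt{1/b-1}} .$$
This solves (1.1) in $\Omega^0$, and $\|u^0(t)\|\ge1/2$ when $\kappa_1$ is small.

For $n=\lfloor\lambda\rfloor$ and $|t|\le T$, Cauchy's inequalities give $|\Psi_t^{(n)}|\le(C_T\lambda)^n$, as in Lemma A. Hence
$$|\widehat\Psi_t(\xi)|\le\min\big(1,(C_T\lambda/|\xi|)^n\big).$$
Write $\Psi_t(B)$ by Fourier inversion. Use (F.1) for $|\xi|\le eC_T\lambda$, and unitarity for larger $|\xi|$. Since $m/\lambda\to1$, the part of $u^0(t)$ with $D\le(1-d)\lambda$ has norm at most $C\lambda e^{-\alpha d\lambda/4}$, provided that $\kappa_1$ is small in terms of $\varrho$ and $T$.

*Step 2: the other modes are evanescent in $\omega$.* In $D_{r_1}$, the function $u^0$ is a sum of $O(\lambda^2)$ solutions of the Helmholtz equation, of bounded norm and of frequency $\tau\le(1+d)\lambda$. Their angular modes are multiples of $J_l(\tau r)e^{il\theta}$.

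Let $l>(1-d)\lambda$. The function $g=r\partial_r\log J_l(\tau r)$ satisfies
$$rg'=l^2-\tau^2r^2-g^2,\qquad g(0)=l.$$
Therefore $g\ge(l^2-\tau^2r^2)^{1/2}\ge c\lambda$ on $(0,r_1]$, and these modes are $O(e^{-c\lambda})$ in $L^2(\omega)$. Together with Step 1, and since $\alpha\le1$,
$$\|u^0\|_{L^2(\omega\times(0,T))}\le C\lambda e^{-c\alpha\lambda}.\tag{F.2}$$

*Step 3: return to $\Omega_h$.* Let $I$ be a bounded interval containing $0$. Taylor's formula along radii and (B.1) give
$$\|u^0\|_{L^2(\partial\Omega_h\times I)}\le C\epsilon\|\partial_\nu u^0\|_{L^2(\partial\Omega^0\times I)}+C\epsilon^{3/2}\sup_t\|u^0\|_{H^2}\le C\lambda\epsilon .$$
Also, $\|u^0(t)\|_{L^2(\Omega^0\setminus\Omega_h)}\le C\lambda\epsilon$.

Let $\tilde u$ solve (1.1) in $\Omega_h$ with the restricted data $(u^0,\partial_tu^0)(0)\in L^2\times H^{-1}$. A wave with zero initial data and Dirichlet data in $L^2(\partial\Omega_h\times I)$ is bounded in $C(I;L^2)$ by a constant times the norm of those data [LLT]. Hence $\|\tilde u-u^0\|_{L^2(\Omega_h\times I)}\le C\lambda\epsilon$.

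Finally, put $u=\psi_{\lambda,\lambda/4}(D_t)\tilde u$. This multiplier leaves $u^0$ unchanged, so Lemma A gives
$$\|u-u^0\|_{L^2(\Omega_h\times(0,T))}\le C\lambda(\epsilon+e^{-\lambda/8}).$$
Thus $|u|_0$ is bounded below. After normalization, (F.2) completes the proof. ∎

The solution $\partial_t^{-1}u$ has energy comparable to $1$, and its $\Lambda$ is comparable to $\lambda$. It remains to choose the splitting.

For Theorem 1.1, use (D.1) with $c\lambda/R<m_j\le c\lambda$. Then
$$\lambda(\epsilon+e^{-c\alpha\lambda})\le C/\Theta(m_j)\le C/\Theta(c\lambda/R).$$
For Theorem 1.2, use (E.1) with truncation level $c\lambda/s$. Then
$$\lambda(\epsilon+e^{-c\alpha\lambda})\le C\lambda^{1-s}=C\lambda^{-\sigma}.$$
The first zero of $J_m$ is asymptotic to $m$, so the lower bounds hold for every large $\mu$. This completes the proofs of Theorems 1.1 and 1.2. ∎
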